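# What the genuine multipartite Rains entanglement counts in a single copy

Claude

*Autonomous unpublished manuscript*

**Abstract**—The genuine multipartite Rains entanglement (GMRE) is an upper bound on one-shot GHZ distillation. We ask for which task a single copy attains it. For every pure state of $k$ parties with GMRE $R$, we prove that $R$ equals the expected number of ebits that selective PPT operations can secure across all bipartitions at once, up to an additive $O(\log(R+2)+\log k)$ that is independent of the dimension. For three parties, LOCC suffices. PPT operations also distill exact GHZ states from every pure state, with a further loss of at most $k$ bits. We then show that GHZ states carry an overhead that the GMRE misses. We construct a monotone, computable by semi-definite programming, that never exceeds the GMRE and still bounds one-shot GHZ distillation. For every prime $q\ge k$, we exhibit a stabilizer state (mixed when $k\ge3$) with GMRE $\log q$ that a PPT channel can convert to a $d$-level GHZ state if and only if $q-1\ge(2^{k-1}-1)(d-1)$. Certain pure states lose $\log k-O(1)$ bits.

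**Index Terms**—Genuine multipartite entanglement, Rains relative entropy, one-shot distillation, PPT operations, GHZ states.

## I. Introduction

**Background and motivation**: The Rains relative entropy [1] is a computable upper bound on bipartite distillable entanglement, and it does not increase on average under selective operations that completely preserve the positivity of the partial transpose (PPT operations) [2]. Murray *et al.* extended it to many parties by mixing over bipartitions, and they proved that the resulting GMRE bounds one-shot GHZ distillation [3]. Their subsequent comparison of four multipartite Rains measures found the GMRE to give the tightest one-shot bound [4].

The GMRE is not subadditive, so its value on one copy cannot be read as a rate. This raises the question of whether that value counts anything that can be extracted from one copy and, if so, whether GHZ states are the right unit.

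For bipartite pure states, the optimal average single-copy yield under local operations and classical communication (LOCC) is known [5], [6]. For many parties, one-shot distillation has been characterized under the larger class of maps that merely preserve PPT mixtures [7], and stochastic PPT conversions of pure states were studied in [8]. For bipartite mixed states, Lami recently separated PPT distillation from the regularized Rains bound [9]. Converses of other types are available for LOCC [10], [11]. To our knowledge, no matching single-copy lower bound for the GMRE of general pure states has been given.

**Summary of contributions**: We consider a task in which the parties first act on their state and announce a number of ebits. An adversary then splits them into two groups, and the groups must produce that many ebits. The GMRE bounds the expected yield for every state (Proposition 2). For pure states, selective PPT operations attain the bound up to logarithmic terms (Theorem 5), and a term logarithmic in the GMRE is unavoidable (Proposition 8). For tripartite pure states, we give an LOCC protocol and an explicit formula for the GMRE, both accurate to logarithmic terms (Theorem 9).

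We then turn to GHZ states. We identify the largest set of operators that no PPT channel can bring to GHZ overlap above $1/d$. It has a semi-definite description and yields a monotone that improves on the GMRE (Theorem 11). We compute the optimal GHZ fidelity of a family of mixed states exactly and find that the improvement reaches $k-1$ bits, up to rounding (Theorem 12). For pure states and GHZ targets, our bounds on the worst-case dependence on $k$ do not match: it is at least logarithmic (Proposition 13) and at most linear.

## II. Preliminaries

All systems are finite dimensional, $\log$ has base two, and $h_2$ is the binary entropy. There are $k\ge2$ parties. We label a bipartition, or *cut*, by its side $m$ that excludes party $k$, so the number of cuts is
$$M:=2^{k-1}-1 .$$
Let $T_m$ be the partial transpose on $m$. We write $X\succeq0$ if $X\ge0$ and $T_m(X)\ge0$ for all $m$.

A completely positive map $\mathcal P$ is *PPT* if $T_m\circ\mathcal P\circ T_m$ is completely positive for all $m$. A *selective PPT operation* is a finite tuple $(\mathcal P_x)_x$ of PPT maps with a trace-preserving sum. On input $\rho$, outcome $x$ has probability $p_x=\operatorname{Tr}[\mathcal P_x(\rho)]$ and leaves the state $\rho_x=\mathcal P_x(\rho)/p_x$. LOCC instruments are selective PPT operations.

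Let $D$ be the quantum relative entropy. By [3, Theorem 1], the GMRE is $R(\rho)=\min_{\tau\in\mathcal T}D(\rho\|\tau)$, where
$$\mathcal T:=\Big\{\sum_m\tau_m:\ \tau_m\ge0,\ \sum_m\|T_m(\tau_m)\|_1\le1\Big\}.$$
This set is compact and convex, it contains the biseparable states, and its elements have trace at most one. For every selective PPT operation [3, Theorem 4],
$$R(\rho)\ge\sum_xp_xR(\rho_x).\tag{1}$$

We use three standard facts. First, for $G>0$ and $\Pi_\rho$ the support projector of $\rho$, data processing gives
$$\begin{aligned}D(\rho\|\tau)&\ge\operatorname{Tr}[\rho\log G]-\log\operatorname{Tr}[\tau G],\\ D(\rho\|\tau)&\ge-\log\operatorname{Tr}[\Pi_\rho\tau].\end{aligned}\tag{2}$$
Second, for a pure state $\phi=|\phi\rangle\langle\phi|$, the Schmidt decomposition gives
$$\|T_m(\phi)\|_\infty=\max_a|\langle a|\phi\rangle|^2,\tag{3}$$
where $a$ ranges over unit vectors that are product across $m$. Third, if Hermitian operators satisfy $\pm A\le A'$ and $\pm B\le B'$, then $\operatorname{Tr}[AB]\le\operatorname{Tr}[A'B']$, and the following map is completely positive:
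$$X\mapsto\operatorname{Tr}[AX]B+\operatorname{Tr}[A'X]B'=\tfrac12\sum_\pm\operatorname{Tr}[(A'\pm A)X]\,(B'\pm B).\tag{4}$$

Let $\Phi^d$ be the $k$-party GHZ state with $d$ levels, and let $\Phi_2^d$ be its bipartite version. Let $P_0$ project onto the strings $|x\cdots x\rangle$. Let $P_m$ project onto the strings that equal $x$ on $m$ and $y$ off $m$, for some $x\neq y$. These $M+1$ diagonal projectors are mutually orthogonal. The partial transpose of $d\Phi^d-P_0$ exchanges $x$ and $y$ on the range of $P_m$, so
$$\pm T_m(d\Phi^d-P_0)\le P_m.\tag{5}$$

## III. Definition of the single-copy yields

**Definition 1.** For a state $\omega$, let $e(\omega)$ be the largest $\log d$ such that, for every cut, the two sides can convert $\omega$ exactly to $\Phi_2^d$ by bipartite LOCC. The *all-cuts yield* of $\rho$ is
$$E_{\rm cut}(\rho):=\sup\sum_xp_x\,e(\rho_x),$$
where the supremum is over selective PPT operations. Restricting it to LOCC instruments defines $E^{\rm LOCC}_{\rm cut}(\rho)$. The *GHZ yield* $E_{\rm GHZ}(\rho)$ is the supremum of $\sum_xp_x\log d_x$ over selective PPT operations with $\rho_x=\Phi^{d_x}$, where $d_x=1$ stands for failure.

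The announced number of ebits may depend on the outcome $x$, but not on the cut.

**Proposition 2.** *Every state $\rho$ satisfies $E_{\rm GHZ}(\rho)\le E_{\rm cut}(\rho)\le R(\rho)$.*

*Proof.* The first inequality holds because $e(\Phi^d)\ge\log d$. For the second, by (1) it suffices to show that $e(\omega)\le R(\omega)$.

Let $\mathcal L_m$ convert $\omega$ to $\Phi_2^d$ across $m$, and set $E_m:=\mathcal L_m^\dagger(\Phi_2^d)$. Then $0\le E_m\le\mathbb 1$ and $\operatorname{Tr}[E_m\omega]=1$, so $E_m\ge\Pi_\omega$. Since $\mathcal L_m$ is PPT across $m$, we also have $\|T_m(E_m)\|_\infty\le1/d$. For $\tau=\sum_m\tau_m\in\mathcal T$, it follows that
$$\operatorname{Tr}[\Pi_\omega\tau]\le\sum_m\operatorname{Tr}[E_m\tau_m]\le\frac1d\sum_m\|T_m(\tau_m)\|_1\le\frac1d .$$
Now apply (2). ∎

## IV. Cost of the target states

The following notion is a multipartite form of the quantity used for exact PPT entanglement cost in [12], [13].

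**Definition 3.** A state $\xi$ *has cost at most $c$* if there is $N\ge0$ with $\operatorname{Tr}[N]=c$ and $\pm T_m(\xi)\le T_m(N)$ for all $m$.

By (5), the choice $N=(P_0+\sum_mP_m)/d$ shows that $\Phi^d$ has cost at most $1+M(d-1)$. The factor $M$ appears because each cut needs its own projector. A different target avoids it.

Let $q\ge k$ be prime, and let $X$ and $Z$ be the shift and phase operators on $\mathbb C^q$. Let $\Pi$ project onto the vectors fixed by
$$X^{\otimes k}\quad\text{and}\quad Z^{\otimes(k-1)}\otimes Z^{1-k},$$
and define $\Omega^q:=\Pi/\operatorname{Tr}[\Pi]$. Stabilizer subspaces with this commutation pattern were introduced in [14] as examples of genuinely entangled subspaces.

**Lemma 4.** *For every cut $m$, there is a Hermitian unitary $V_m$ with $T_m(\Pi)=V_m/q$. The state $\Omega^q$ has cost at most $q$, and $e(\Omega^q)=R(\Omega^q)=\log q$.*

*Proof.* Put $(a_1,\dots,a_k)=(1,\dots,1,1-k)$ and $r=|m|$. Since $1\le r<q$, the number $r$ is invertible modulo $q$. For a basis string $y\in\mathbb Z_q^k$, define
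$$t:=r^{-1}\sum_{i\in m}a_iy_i,\qquad t':=-r^{-1}\sum_{i\notin m}a_iy_i .$$
Adding one to every $y_i$ adds one to both $t$ and $t'$. Each side can therefore relabel its basis bijectively by $t$ or $t'$ together with the differences between its entries.

In these labels, $X^{\otimes k}$ shifts $t$ and $t'$ and fixes the differences, while the second generator enforces $t=t'$. Hence $\Pi=\Phi_2^q\otimes\mathbb 1$. This gives $e(\Omega^q)\ge\log q$ and $\operatorname{Tr}[\Pi]=q^{k-2}$, and $V_m$ is the swap of $t$ and $t'$.

As $T_m(\Omega^q)=q^{1-k}V_m$, we can take $N=q^{1-k}\mathbb 1$, which has trace $q$. Finally, $\|T_m(\Omega^q)\|_1=q$, so $\Omega^q/q\in\mathcal T$ and $R(\Omega^q)\le\log q$. Proposition 2 supplies the reverse inequalities. ∎

## V. Lower bounds on the yields of pure states

### A. Any number of parties

**Theorem 5.** *Let $\psi$ be a pure state of $k$ parties, and let $R=R(\psi)$. Then*
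$$\begin{aligned}R-3\log(R+3)-\log k-11&\le E_{\rm cut}(\psi)\le R,\\ R-3\log(R+3)-k-10&\le E_{\rm GHZ}(\psi)\le R.\end{aligned}$$

The proof starts from a single observable that certifies most of the GMRE against all of $\mathcal T$.

**Lemma 6.** *In the setting of Theorem 5, there is $G>0$ such that $\operatorname{Tr}[G\tau]\le1$ for all $\tau\in\mathcal T$ and*
$$\langle\psi|\log G|\psi\rangle\ge R-\log(R+3)-\tfrac52 .$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 5.* The upper bounds are Proposition 2. For the lower bounds we may assume $R>0$. Set
$$w:=\frac1{R+3},\qquad\theta:=1-w,\qquad\delta:=-\log\theta .$$
Then $w\le1/3$, $\delta<1$, and $\delta R\le\log e$.

*Step 1: Rank-one tests.* For $j\in\mathbb Z$, let $Q_j$ be the spectral projector of $G$ for the interval $[2^j,2^{j+1})$. Let $J$ be a random variable with distribution $p_j:=\langle\psi|Q_j|\psi\rangle$. Lemma 6 gives
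$$\mathbb E[J]\ge R-\log(R+3)-\tfrac72.\tag{6}$$
For $p_j>0$, define the pure state $\phi_j:=Q_j\psi Q_j/p_j$. These states are orthogonal, and $\operatorname{Tr}[\phi_j\psi]=p_j$.

We have $\phi_j\le2^{-j}G$, and states that are product across a cut belong to $\mathcal T$. By (3),
$$\|T_m(\phi_j)\|_\infty\le2^{-j}\quad\text{for all }m.\tag{7}$$
This is where purity enters: an operator inequality controls the partial transpose of a rank-one test across all cuts simultaneously.

*Step 2: The price of exactness.* Define $\mu:=1-\max_m\|T_m(\psi)\|_\infty$. Since $R>0$, the state $\psi$ is not product across any cut, so $\mu>0$. Put $\ell:=\log(1/\mu)$. Then
$$2^{-\ell}\,\mathbb 1\le T_m(\mathbb 1-\psi)\le2\cdot\mathbb 1.\tag{8}$$

By (3), we can write $|\psi\rangle=\sqrt{1-\mu}\,|a\rangle+\sqrt\mu\,|a^\perp\rangle$, where $a$ is product across some cut. The projector $Q:=\sum_{j>t}Q_j$ satisfies $Q\le2^{-t}G$. Hence, for $0\le t\le\ell$,
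$$\Pr[J>t]=\|Q|\psi\rangle\|^2\le(2^{-t/2}+\sqrt\mu)^2\le4\cdot2^{-t}.$$
It follows that $\int_0^\ell\Pr[J>t]\,dt\le2+\log e<7/2$. With (6), we obtain
$$\mathbb E[(J-\ell)_+]\ge R-\log(R+3)-7,\tag{9}$$
where $z_+:=\max\{z,0\}$.

*Step 3: Choice of targets.* Give level $j$ the budget $b_j:=w^2(2\theta)^{(j-\ell)_+}$. Summing a geometric series and using (9), we find
$$\sum_{j\ge\ell}2^{\ell-j}b_j\le w,\qquad\mathbb E[\log b_J]\ge R-3\log(R+3)-\tfrac{17}2.\tag{10}$$
Among the levels with $p_j>0$, we select *active* levels and targets $\xi_j$ as follows.

- For $E_{\rm cut}$, level $j$ is active if $b_j\ge2k$. We take $\xi_j=\Omega^{q_j}$ for a prime $q_j\in(b_j/2,b_j]$, which exists by Bertrand's postulate.
- For $E_{\rm GHZ}$, level $j$ is active if $b_j\ge2M$. We take $\xi_j=\Phi^{d_j}$ with $d_j=\lfloor b_j/M\rfloor$.

In both cases, active levels have $j>\ell$, and Section IV provides an operator $N_j$ for $\xi_j$ with trace $c_j\in[1,b_j]$.

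Let $y_j$ be $\log q_j$ or $\log d_j$ on active levels, and zero otherwise. At every level with $p_j>0$ we have $y_j\ge\log b_j-\Delta$, where $\Delta=\log k+1$ in the first case and $\Delta=k$ in the second.

*Step 4: The operation.* For active $j$, define
$$\mathcal P_j(X):=(1-w)\operatorname{Tr}[\phi_jX]\,\xi_j+2^{\ell-j}\operatorname{Tr}[(\mathbb 1-\psi)X]\,N_j .$$
This map is completely positive. By (7) and (8),
$$\pm(1-w)T_m(\phi_j)\le2^{\ell-j}\,T_m(\mathbb 1-\psi).$$
Thus $T_m\circ\mathcal P_j\circ T_m$ has the form (4), and $\mathcal P_j$ is PPT.

Complete the operation by a failure map $X\mapsto\operatorname{Tr}[AX]\,|0\rangle\langle0|^{\otimes k}$, where
$$A:=\mathbb 1-(1-w)\sum_j\phi_j-w'(\mathbb 1-\psi),\qquad w':=\sum_j2^{\ell-j}c_j,$$
and the sums run over active levels. The sum of all the maps is trace preserving. By (10), $w'\le w$. Orthogonality of the $\phi_j$ then gives $A\ge0$. Since $\sum_j2^{-j}\le w'$, (7) and (8) give $T_m(A)\ge(1-3w)\mathbb 1\ge0$. We have therefore defined a selective PPT operation.

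On input $\psi$, the second term of $\mathcal P_j$ vanishes. The output is exactly $\xi_j$ with probability $(1-w)p_j$. By (10), the expected yield is at least $(1-w)z$, where
$$z:=R-3\log(R+3)-\tfrac{17}2-\Delta\le R .$$
Since $wR\le1$, we have $(1-w)z\ge z-1$, which proves both lower bounds. ∎

**Remark 7.** Purity cannot be dropped, even for $k=2$. By [9, Theorem 3], there is a qutrit Werner state $\rho$ whose PPT distillable entanglement is strictly below its regularized Rains bound. By the law of large numbers, $E_{\rm cut}(\rho^{\otimes n})/n$ is at most the former quantity, while $R(\rho^{\otimes n})/n$ is at least the latter. The gap thus grows linearly in $n$.

**Proposition 8.** *There are bipartite pure states with arbitrarily large $R$ for which $E_{\rm cut}\le R-\log R+O(1)$.*

*Proof.* See Appendix B. ∎

### B. Three parties and LOCC

For a tripartite pure state $\psi$, restrict each party to the support of its marginal $\psi_i$, and put $K_i:=-\log\psi_i$. These operators act on different parties, so they commute and we can define
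$$\bar K:=\langle\psi|\min\{K_1,K_2,K_3\}|\psi\rangle .$$

**Theorem 9.** *Every tripartite pure state satisfies*
$$\bar K-\log(\bar K+1)-6\le E^{\rm LOCC}_{\rm cut}(\psi)\le R(\psi)\le\bar K+\log(\bar K+1)+5 .$$

*Proof.* See Appendix C. ∎

The GMRE is thus approximately the expectation of a minimum, whereas the smallest entanglement entropy over cuts is a minimum of expectations. The difference can be much larger than the error terms above.

For $n$ copies of the three-qubit W state, $K_i=n\log(3/2)+n_i$, where the excitation counts $(n_1,n_2,n_3)$ are uniformly multinomial. The expected maximum of three independent standard Gaussians is $3/(2\sqrt\pi)$, so the central limit theorem gives
$$R(\mathrm W^{\otimes n})=nh_2(1/3)-\tfrac12\sqrt{3n/\pi}+o(\sqrt n).$$
Every cut has entropy $nh_2(1/3)$. The smallest entanglement entropy therefore cannot replace $R$ in Theorem 5.

## VI. A tighter upper bound on GHZ-distillable entanglement

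We now show that the extra cost of GHZ states is a feature of the task. The constraints below are the ones obeyed by the operators in (5). Related programs appear in [1] for two parties and in [8] for three qubits.

**Definition 10.** Let $\mathcal W$ be the set of operators $G=S+C\ge0$ for which there are operators $S_m$ satisfying, for all $m$,
$$S\succeq0,\quad S_m\succeq0,\quad S+\sum_mS_m=\mathbb 1,\quad\pm T_m(C)\le T_m(S_m).\tag{11}$$
Define
$$\nu(\tau):=\max_{G\in\mathcal W}\operatorname{Tr}[G\tau],\qquad\widehat{\mathcal T}:=\{\tau\ge0:\nu(\tau)\le1\},\qquad\widehat R(\rho):=\min_{\tau\in\widehat{\mathcal T}}D(\rho\|\tau).$$

The program for $\nu$ is strictly feasible at $S=S_m=\mathbb 1/(M+1)$ and $C=0$. By strong duality, $\widehat{\mathcal T}$ has a semi-definite description. Hence $\widehat R$ can be computed by the same relative-entropy optimization methods as the GMRE.

Let $F_d(\tau)$ be the maximum of $\operatorname{Tr}[\Phi^d\mathcal P(\tau)]$ over PPT channels. As in [3], let $E^\varepsilon_{\rm PD}(\rho)$ be the supremum of $p\log d$ over LOCC protocols that herald, with probability $p$, a state having fidelity at least $1-\varepsilon$ with $\Phi^d$.

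**Theorem 11.** *The following hold for every state $\rho$.*

1. *We have $0\le\widehat R(\rho)\le R(\rho)$, and $\widehat R$ satisfies (1).*
2. *We have $E_{\rm GHZ}(\rho)\le\widehat R(\rho)$. For $\varepsilon\in[0,1)$, and even if PPT operations replace LOCC,*
$$E^\varepsilon_{\rm PD}(\rho)\le\frac{\widehat R(\rho)+h_2(\varepsilon)}{1-\varepsilon}.$$
3. *For all $\tau\ge0$, we have $\nu(\tau)=\sup_{d\ge2}d\,F_d(\tau)$. Moreover, $\widehat R(\rho)>0$ if and only if $F_2(\rho)>1/2$.*

*Proof.* See Appendix D. ∎

Part 2 strengthens the GMRE bound of [3, Theorem 10]. Part 3 says that $\widehat{\mathcal T}$ is the largest set of positive semi-definite operators whose overlap with $\Phi^d$ stays at most $1/d$ under all PPT channels. It is also a multipartite counterpart of the result of [15] that PPT channels raise the fidelity of every bipartite non-PPT state above the separable threshold.

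In the definition of $\mathcal T$, the contributions of the cuts add up. For $\nu$, one operator can serve all cuts. Suppose that $\rho=\sum_m\tau_m$ with Hermitian $\tau_m$, and that $\pm T_m(\tau_m)\le T_m(\sigma)$ for all $m$. Then (11) gives $\operatorname{Tr}[C\tau_m]\le\operatorname{Tr}[S_m\sigma]$, so every $G=S+C\in\mathcal W$ satisfies
$$\operatorname{Tr}[G\rho]\le\operatorname{Tr}[S\rho]+\operatorname{Tr}[(\mathbb 1-S)\sigma].\tag{12}$$

**Theorem 12.** *If a state $\rho$ has cost at most $c$, then $\nu(\rho)\le1+(c-1)/M$. For every prime $q\ge k$ and every $d\ge2$,*
$$\widehat R(\Omega^q)=\log\Big(1+\frac{q-1}M\Big),\qquad F_d(\Omega^q)=\min\Big\{1,\ \frac1d\Big(1+\frac{q-1}M\Big)\Big\}.$$
*In particular, a PPT channel converts $\Omega^q$ to $\Phi^d$ if and only if $q-1\ge M(d-1)$.*

*Proof.* Let $N$ be as in Definition 3, and apply (12) with $\tau_m=\rho/M$ and $\sigma=N/M$. Since $T_m(S)\ge0$ and $T_m(N-\rho)\ge0$, we have $\operatorname{Tr}[SN]\ge\operatorname{Tr}[S\rho]$. Therefore
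$$\operatorname{Tr}[G\rho]\le\Big(1-\frac1M\Big)\operatorname{Tr}[S\rho]+\frac cM\le1+\frac{c-1}M .$$

Put $v:=1+(q-1)/M$. By Lemma 4, $\nu(\Omega^q)\le v$. This gives $F_d(\Omega^q)\le v/d$ by Theorem 11. It also gives $\widehat R(\Omega^q)\le\log v$, by choosing $\tau=\Omega^q/v$.

For the reverse inequalities, take
$$S=\frac{\mathbb 1+q\Pi}{q+1},\qquad S_m=\frac{q(\mathbb 1-\Pi)}{M(q+1)},\qquad C=\frac{q^2\Pi-\mathbb 1}{M(q+1)}.$$
Across any cut, with $V$ the unitary of Lemma 4, their partial transposes are
$$\frac{\mathbb 1+V}{q+1},\qquad\frac{q\mathbb 1-V}{M(q+1)},\qquad\frac{qV-\mathbb 1}{M(q+1)} .$$
Since $|qV-\mathbb 1|=q\mathbb 1-V$, the constraints (11) hold. Moreover,
$$S+C=v\,\Pi+\frac{1-1/M}{q+1}(\mathbb 1-\Pi)\ge v\,\Pi .$$
Hence $\operatorname{Tr}[\Pi\tau]\le1/v$ on $\widehat{\mathcal T}$, and (2) gives $\widehat R(\Omega^q)\ge\log v$.

Finally, replace $C$ by $tC$, where $t:=\min\{1,M(d-1)/(q-1)\}$. The constraints still hold, and now $tC\le(d-1)S$. The PPT channel (15) of Appendix D then has fidelity $\operatorname{Tr}[(S+tC)\Omega^q]/d=\min\{1,v/d\}$. ∎

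For large $q$, the gap $R(\Omega^q)-\widehat R(\Omega^q)$ tends to $\log(2^{k-1}-1)$. None of the four measures of [4] detects it. They all equal $\log q$, because $\Omega^q/q$ is feasible for every cut.

For example, take $50$ parties and a prime $q$ just below $2^{40}$. Every cut holds almost $40$ perfect ebits, yet no PPT channel reaches fidelity $0.501$ with a qubit GHZ state. The loss is a one-shot effect. For $n$ copies, the same proof applies with $q^n$ in place of $q$.

A dependence on the number of parties is necessary for pure states as well.

**Proposition 13.** *For $s\ge3$ and $k=2^s-1$, there is a pure state $\chi$ of $k$ parties with $E_{\rm cut}(\chi)=R(\chi)=s-1$ and $E_{\rm GHZ}(\chi)\le\widehat R(\chi)\le1$.*

*Proof.* Label the parties by the nonzero vectors $u\in\mathbb F_2^s$. For $x\in\mathbb F_2^s$, let $|\bar x\rangle$ be the basis string in which party $u$ holds the coset $\{x,x+u\}$. Define $|\chi\rangle:=2^{-s/2}\sum_x|\bar x\rangle$.

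Any two parties together determine $x$. The state is therefore maximally entangled of rank $2^{s-1}$ across single-party cuts and of rank $2^s$ across all other cuts. Thus $e(\chi)\ge s-1$. Dephasing $\chi$ in the Schmidt basis of a single-party cut shows that $R(\chi)\le s-1$.

Write $\chi=\sigma+\sum_{u\ne0}X_u$, where
$$\sigma:=2^{-s}\sum_x|\bar x\rangle\langle\bar x|,\qquad X_u:=2^{-s}\sum_x|\bar x\rangle\langle\overline{x+u}| .$$
We have $\pm X_u\le\sigma$. The strings $\bar x$ and $\overline{x+u}$ agree at party $u$, and $X_u$ is real and symmetric. Hence $X_u$ is invariant under the partial transpose for the cut that isolates $u$.

Assign $X_u$ to that cut. Assign the diagonal operator $\sigma$ to one cut that isolates no party, and zero to the remaining cuts. Then (12) gives $\nu(\chi)\le2$, so $\widehat R(\chi)\le1$. ∎

## VII. Conclusion

For pure states, the GMRE measures, up to logarithmic terms, the expected number of ebits that PPT operations on one copy can guarantee against an adversarial choice of cut. GHZ states are a more expensive target, and the monotone $\widehat R$ detects an overhead that reaches about one bit per party on mixed states.

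Three questions remain. The first is whether the worst-case GHZ overhead for pure states is logarithmic or linear in $k$. The second is whether the term $\log k$ in Theorem 5 can be removed. The third is whether LOCC attains the all-cuts bound for four or more parties.

## References

[1] E. M. Rains, "A semidefinite program for distillable entanglement," *IEEE Trans. Inf. Theory*, vol. 47, p. 2921, 2001.

[2] J. Eisert and M. M. Wilde, "A smallest computable entanglement monotone," in *Proc. IEEE ISIT*, 2022, p. 2439.

[3] H. S. Murray, S. Bhattacharya, M. Cerezo, L. Lyu, and M. M. Wilde, "Genuine multipartite Rains entanglement," arXiv:2601.09590.

[4] H. S. Murray, S. Bhattacharya, M. Cerezo, L. Lyu, and M. M. Wilde, "Flood of multipartite Rains entanglement," arXiv:2608.11406.

[5] L. Hardy, "Method of areas for manipulating the entanglement properties of one copy of a two-particle pure entangled state," *Phys. Rev. A*, vol. 60, p. 1912, 1999.

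[6] D. Jonathan and M. B. Plenio, "Minimal conditions for local pure-state entanglement manipulation," *Phys. Rev. Lett.*, vol. 83, p. 1455, 1999.

[7] B. Regula, K. Bu, R. Takagi, and Z.-W. Liu, "Benchmarking one-shot distillation in general quantum resource theories," arXiv:1909.11677.

[8] S. Ishizaka and M. B. Plenio, "Multiparticle entanglement manipulation under positive partial transpose preserving operations," *Phys. Rev. A*, vol. 71, 052303, 2005.

[9] L. Lami, "On PPT entanglement distillation," arXiv:2610.12454.

[10] D. Yang *et al.*, "Squashed entanglement for multipartite states and entanglement measures based on the mixed convex roof," *IEEE Trans. Inf. Theory*, vol. 55, p. 3375, 2009.

[11] S. Shekhar and D. Elkouss, "An entanglement monotone for GHZ distillation," arXiv:2611.37558.

[12] K. Audenaert, M. B. Plenio, and J. Eisert, "Entanglement cost under positive-partial-transpose-preserving operations," *Phys. Rev. Lett.*, vol. 90, 027901, 2003.

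[13] X. Wang and M. M. Wilde, "Cost of quantum entanglement simplified," *Phys. Rev. Lett.*, vol. 125, 040502, 2020.

[14] O. Makuta, B. Kuzaka, and R. Augusiak, "Fully non-positive-partial-transpose genuinely entangled subspaces," arXiv:2203.16902.

[15] T. Eggeling, K. G. H. Vollbrecht, R. F. Werner, and M. M. Wolf, "Distillability via protocols respecting the positivity of partial transpose," *Phys. Rev. Lett.*, vol. 87, 257902, 2001.

[16] M. Berta, O. Fawzi, and M. Tomamichel, "On variational expressions for quantum relative entropies," *Lett. Math. Phys.*, vol. 107, p. 2239, 2017.

[17] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee, and Y. Peres, "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements," arXiv:1308.6702.

[18] M. A. Nielsen, "Conditions for a class of entanglement transformations," *Phys. Rev. Lett.*, vol. 83, p. 436, 1999.

## Appendix A: Proof of Lemma 6

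We use the variational expression for the measured relative entropy from [16] and a minimax exchange as in [17]. For $G>0$ and $\tau\in\mathcal T$, define
$$f(G,\tau):=\langle\psi|\ln G|\psi\rangle+1-\operatorname{Tr}[G\tau].$$
Let $w$, $\theta$, and $\delta$ be as in the proof of Theorem 5.

Fix $\tau\in\mathcal T$, and note that $\tau\le\mathbb 1$. Decompose $|\psi\rangle=\sum_{j\ge0}\sqrt{r_j}\,|u_j\rangle$, where $u_j$ is a unit vector in the spectral subspace of $\tau$ for $(2^{-j-1},2^{-j}]$. Since $D(\psi\|\tau)=-\langle\psi|\log\tau|\psi\rangle\ge R$, we have
$$\langle u_j|\tau|u_j\rangle\le2^{-j},\qquad\sum_jjr_j\ge R-1.\tag{13}$$
If $|\psi\rangle$ has a component in the kernel of $\tau$, we give that component an unused index so large that (13) holds.

Set $G_\tau:=\sum_jw(2\theta)^j|u_j\rangle\langle u_j|$, summing over the indices with $r_j>0$. Then $\operatorname{Tr}[G_\tau\tau]\le\sum_jw\theta^j\le1$. Evaluating $f$ at $G_\tau+\eta\mathbb 1$ and letting $\eta\to0$ gives
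$$\frac1{\ln2}\sup_{G>0}f(G,\tau)\ge(1-\delta)\sum_jjr_j+\log w\ge R-\log(R+3)-1-\log e .$$

The function $f$ is continuous, concave in $G$, and affine in $\tau$, and $\mathcal T$ is compact and convex. By Sion's minimax theorem, $\sup_G\min_\tau f=\min_\tau\sup_Gf$. Since $1+\log e<5/2$, some $G>0$ satisfies
$$\langle\psi|\ln G|\psi\rangle+1-h\ge\Big(R-\log(R+3)-\tfrac52\Big)\ln2,$$
where $h:=\max_{\tau\in\mathcal T}\operatorname{Tr}[G\tau]>0$. As $\ln h\le h-1$, the operator $G/h$ has the required properties. ∎

## Appendix B: Proof of Proposition 8

For $0\le j<L$, let $|e_j\rangle$ be maximally entangled vectors of Schmidt rank $2^j$ on mutually orthogonal local subspaces. Put $|\psi\rangle:=L^{-1/2}\sum_j|e_j\rangle$. The Rains relative entropy of a pure state is its entanglement entropy, so $R=(L-1)/2+\log L$.

Absorb the final LOCC step into the selective operation, so that outcome $x$ produces $\Phi_2^{d_x}$. The operators $E_x:=\mathcal P_x^\dagger(\Phi_2^{d_x})$ satisfy $\sum_xE_x\le\mathbb 1$ and $\langle\psi|E_x|\psi\rangle=p_x$. Let $G$ be the compression of $\mathbb 1+\sum_x(d_x-1)E_x$ to the span of the $e_j$. The operator Jensen inequality gives
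$$\sum_xp_x\ln d_x\le\langle\psi|\ln G|\psi\rangle.\tag{14}$$

Let $\sigma$ be $\psi$ dephased in its Schmidt basis. This state is separable, so $\sum_xd_x\operatorname{Tr}[E_x\sigma]\le1$. Also, $\sigma\ge L^{-1}\sum_j2^{-j}|e_j\rangle\langle e_j|$. The numbers $\gamma_j:=2^{-j}\langle e_j|G|e_j\rangle$ therefore satisfy $\sum_j\gamma_j\le2L$.

By operator concavity, $\ln G$ lies below the tangent of the logarithm at $\Lambda:=\sum_j2^j|e_j\rangle\langle e_j|$. In the basis $(e_j)_j$, the derivative at $\Lambda$ multiplies the $(i,j)$ entry by $2^{-(i+j)/2}g_{i-j}$, where
$$g_n:=\frac{(n\ln2)/2}{\sinh((n\ln2)/2)},\qquad g_0:=1 .$$
Using $|\langle e_i|G|e_j\rangle|\le2^{(i+j)/2}(\gamma_i+\gamma_j)/2$, we obtain
$$\langle\psi|\ln G|\psi\rangle\le\langle\psi|\ln\Lambda|\psi\rangle+\frac1L\sum_{i,j}\frac{\gamma_i+\gamma_j}2\,g_{i-j}\le\frac{L-1}2\ln2+2\sum_{n\in\mathbb Z}g_n .$$
The series converges. By (14), $E_{\rm cut}(\psi)\le R-\log L+O(1)$, and $L\ge R$. ∎

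## Appendix C: Proof of Theorem 9

In rounds $j=0,1,2,\dots$, the parties take turns to measure projectively whether $K_i<j+1$. They stop at the first positive answer. This LOCC protocol ends after finitely many rounds.

Let $x=(j,i)$ record the last round and the party that stopped, and let $(J,I)$ be the corresponding random variable. The Kraus operators $Q_x$ are mutually orthogonal products of local spectral projectors. Each factor of $Q_x$ lies below the projector onto $K_{i'}\ge j$ for its party $i'$. The factor of party $i$ projects onto $j\le K_i<j+1$, so it has rank at most $2^{j+1}$.

The variable $J$ is the integer part of $\min_iK_i$, whence $\bar K-1\le\mathbb E[J]\le\bar K$. The geometric distribution maximizes entropy at fixed mean, so
$$H(J,I)\le\log(\bar K+1)+\log(3e),\qquad\log(3e)<4 .$$

*Lower bound.* Every single-party marginal of $\psi_x:=Q_x\psi Q_x/p_x$ is at most $(2^{-j}/p_x)\mathbb 1$. Every cut isolates one party. A bipartite pure state whose marginal is at most $\mathbb 1/d$ can be converted exactly to $\Phi_2^d$ by LOCC [18]. Hence $e(\psi_x)\ge j+\log p_x-1$, and averaging gives
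$$E^{\rm LOCC}_{\rm cut}(\psi)\ge\mathbb E[J]-H(J,I)-1\ge\bar K-\log(\bar K+1)-6 .$$

*Upper bound.* Across the cut that isolates party $i$, the state $\psi_x$ has Schmidt rank $n_x\le2^{j+1}$. Let $\tau_x$ be the uniform mixture of its $n_x$ Schmidt product vectors. This state is supported in the range of $Q_x$, and $|\psi_x\rangle$ is an eigenvector of it with eigenvalue $1/n_x$. The mixture $\tau:=\sum_xp_x\tau_x$ is biseparable, so
$$R(\psi)\le D(\psi\|\tau)=\sum_xp_x\log\frac{n_x}{p_x}\le\mathbb E[J]+1+H(J,I)\le\bar K+\log(\bar K+1)+5 .$$
The middle inequality of the theorem follows from Proposition 2. ∎

## Appendix D: Proof of Theorem 11

We begin with three properties of the convex set $\mathcal W$.

(a) *It contains $\mathbb 1$ and $d\Phi^d$.* For $\mathbb 1$, take $S=\mathbb 1$ and $S_m=C=0$. For $d\Phi^d$, take $S=P_0$, $C=d\Phi^d-P_0$, and $S_m=P_m$, and add the remaining diagonal projector to one of the $S_m$. The constraints follow from (5).

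(b) *If $(\mathcal P_x)_x$ is a selective PPT operation and $G_x\in\mathcal W$, then $\sum_x\mathcal P_x^\dagger(G_x)\in\mathcal W$.* Indeed, the maps $\mathcal P_x^\dagger$ and $T_m\circ\mathcal P_x^\dagger\circ T_m$ are positive, and $\sum_x\mathcal P_x^\dagger(\mathbb 1)=\mathbb 1$. Pulling back each operator in (11) and summing over $x$ therefore preserves all the constraints. Consequently, $\sum_x\nu(\mathcal P_x(\tau))\le\nu(\tau)$.

(c) *Every $G\in\mathcal W$ has $\|T_m(G)\|_\infty\le1$ for all $m$.* This follows from
$$-\mathbb 1\le-T_m(S_m)\le T_m(G)\le T_m(S)+T_m(S_m)\le\mathbb 1 .$$

*Part 1.* Property (c) gives $\mathcal T\subseteq\widehat{\mathcal T}$, so $\widehat R\le R$. Property (a) gives $\operatorname{Tr}[\tau]\le1$ on $\widehat{\mathcal T}$. Hence $\widehat{\mathcal T}$ is compact and $\widehat R\ge0$.

Let $\tau$ be optimal for $\rho$, and put $\nu_x:=\nu(\mathcal P_x(\tau))$. Since $D(\rho\|\tau)$ is finite, $\nu_x>0$ whenever $p_x>0$. Data processing for the channel that retains the outcome gives
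$$\widehat R(\rho)\ge\sum_{x:\,p_x>0}p_x\Big[D\big(\rho_x\,\big\|\,\mathcal P_x(\tau)/\nu_x\big)+\log\frac{p_x}{\nu_x}\Big]\ge\sum_{x:\,p_x>0}p_x\widehat R(\rho_x).$$
The last step uses $\mathcal P_x(\tau)/\nu_x\in\widehat{\mathcal T}$ and $\sum_x\nu_x\le1$.

*Part 2.* By (a) and (2), $\widehat R(\Phi^d)\ge\log d$. With Part 1, this proves the bound on $E_{\rm GHZ}$ and the case $\varepsilon=0$.

For $\varepsilon>0$, let $\omega$ have GHZ fidelity at least $1-\varepsilon$. Apply (2) with $G=(1-\varepsilon)d\Phi^d+\varepsilon\mathbb 1\in\mathcal W$ to get
$$\widehat R(\omega)\ge\operatorname{Tr}[\omega\log G]\ge(1-\varepsilon)\log d-h_2(\varepsilon).$$
If $\omega$ is heralded with probability $p$, Part 1 gives $\widehat R(\rho)\ge p\widehat R(\omega)$. Rearranging proves the claim.

*Part 3.* Properties (a) and (b) give $d\,F_d(\tau)\le\nu(\tau)$. Conversely, suppose that $G=S+C\in\mathcal W$ also satisfies $C\le(d-1)S$. Define
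$$\mathcal P(X):=\operatorname{Tr}[SX]\frac{P_0}d+\operatorname{Tr}[CX]\frac{d\Phi^d-P_0}{d(d-1)}+\sum_m\operatorname{Tr}[S_mX]\frac{P_m}{d(d-1)}.\tag{15}$$
This map preserves the trace. Its first two terms sum to
$$\frac1d\operatorname{Tr}[GX]\,\Phi^d+\frac1d\operatorname{Tr}\Big[\Big(S-\frac C{d-1}\Big)X\Big](P_0-\Phi^d).$$
Hence $\mathcal P$ is completely positive, and $\operatorname{Tr}[\Phi^d\mathcal P(X)]=\operatorname{Tr}[GX]/d$.

In $T_m\circ\mathcal P\circ T_m$, the terms containing $C$ and $S_m$ together have the form (4), by (5) and (11). Every other term is completely positive on its own. Thus $\mathcal P$ is a PPT channel.

For arbitrary $G\in\mathcal W$ and $0<t<1$, the mixture $(1-t)\mathbb 1+tG\in\mathcal W$ has components $S_t=(1-t)\mathbb 1+tS$ and $C_t=tC$. For fixed $t$, the condition $C_t\le(d-1)S_t$ holds for all large $d$. Letting $t\to1$ proves $\sup_dd\,F_d(\tau)\ge\nu(\tau)$.

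For small $t$, the condition holds with $d=2$. Hence $\nu(\rho)>1$ if and only if $F_2(\rho)>1/2$. Finally, $\widehat{\mathcal T}$ is compact and its elements have trace at most one, so $\widehat R(\rho)=0$ if and only if $\rho\in\widehat{\mathcal T}$, that is, if and only if $\nu(\rho)\le1$. ∎
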